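# A short proof of asymptotic normality for the characteristic function regression estimator of the tail index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a distribution whose tail sum is regularly varying with index $-\alpha$, $0<\alpha<2$. Jia, Taufer and Dickson estimate $\alpha$ by a log-log regression on the empirical characteristic function near zero. A short proof of their central limit theorem is given, in which one bound on the regression weights yields the variance, the Lindeberg condition and the linearization error. If the estimator is centered at its population counterpart, regular variation is the only assumption. Centering at the mean, as in the original statement, is obtained for every such $F$ when the estimator is truncated to $[0,2]$, and without truncation when $F$ is Hölder continuous. For the untruncated estimator a necessary and sufficient condition is also given, and an example shows that it can fail. The published variance constant is corrected for $\alpha\neq1$.

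**MSC 2020 subject classifications:** Primary 62G32; secondary 60F05, 62J05.

**Keywords and phrases:** Tail index, regular variation, empirical characteristic function, central limit theorem.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent with distribution function $F$, and suppose that

$$H(x):=F(-x)+1-F(x)=x^{-\alpha}L(x),\qquad 0<\alpha<2, \tag{1}$$

with $L$ slowly varying at infinity. Write

$$\psi(t)=E(1-\cos tX),\qquad \psi_n(t)=\frac1n\sum_{i=1}^n(1-\cos tX_i).$$

By the Abelian theorem of Pitman [9], (1) implies

$$\psi(t)\sim s(\alpha)\,t^\alpha L(1/t)\quad\text{as }t\downarrow0,\qquad s(\alpha)=\frac{\pi}{2\Gamma(\alpha)\sin(\alpha\pi/2)}. \tag{2}$$

The slope of $\log\psi_n(t)$ against $\log t$ is therefore a natural estimator of $\alpha$. Welsh [11] used two values of $t$. Jia [6] and Jia et al [7] study the least squares slope $\hat\alpha$ over the points

$$t_j=j/\sqrt n,\qquad j=1,\dots,m=\lfloor n^\delta\rfloor,\qquad 0<\delta<1/2. \tag{3}$$

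A related regression for stable laws goes back to Koutrouvelis [8].

The main limit theorem of [7], Theorem 2.6, assumes (1), (3) and

$$L(x)=C[1+Dx^{-\beta}+o(x^{-\beta})],\qquad C,\beta>0,\ D\ne0. \tag{A1}$$

Its conclusion is that, for some $\sigma^2<\infty$,

$$r_n(\hat\alpha-E\hat\alpha)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad r_n=n^{\frac12-\frac\alpha4+\frac{\delta\alpha}2}. \tag{4}$$

The proof rests on the variance calculation in their Theorem 2.3. That calculation needs three lemmas on logarithmic sums and a binomial expansion of the covariances, and it treats the diagonal terms and the case $\alpha=1$ separately. We know of no later proof.

The proof given here needs none of these steps. After each regression error is standardized, the covariances are bounded by 2 and the weights, viewed as step functions, have an integrable majorant. The variance then converges by dominated convergence, and the summands of the linear term tend to zero uniformly. This also settles two points left open in [7], where a growing number of $o_p$ terms is summed and the Lindeberg condition is checked with a dominating variable that depends on $n$. Assumption (A1) is not needed.

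The expectation in (4) requires care, because $\hat\alpha$ contains logarithms of quantities that can be arbitrarily small. Taken literally, (4) is false for some $F$ satisfying (A1). We prove it in every case in which it is true, and for all $F$ satisfying (A1) once $\hat\alpha$ is truncated to $[0,2]$.

The reduction to a triangular array and the covariance identity are those of [7], which builds on [11]. Replacing sums of logarithmic weights by integrals is customary in log-periodogram regression, see Robinson [10]. Linearizing the logarithm of an empirical characteristic function with a quadratic remainder is also familiar, see, e.g., Belomestny [1]. The use of an integrable majorant in place of a functional limit theorem is in the spirit of Cremers and Kadelka [5]. No result of these papers is invoked.

Section 2 states the results and Section 3 compares them with the published statements. Section 4 concludes, and all proofs are in Section 5. The proof of the main theorem is Section 5.1.

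## 2. The regression estimator

### 2.1. Definitions

Put $z_j=\log(j/m)$, $\bar z=m^{-1}\sum_jz_j$, $S_{zz}=\sum_j(z_j-\bar z)^2$ and $w_j=(z_j-\bar z)/S_{zz}$. Then $\sum_jw_j=0$ and $\sum_jw_j\log t_j=1$. The estimator and its population counterpart are

$$\hat\alpha=\sum_{j=1}^mw_j\log\psi_n(t_j),\qquad \alpha_n=\sum_{j=1}^mw_j\log\psi(t_j).$$

If some $\psi_n(t_j)$ vanishes, set $\hat\alpha=0$; any other fixed value would do.

Let $k_j=n\psi(t_j)$ and $k=k_m$. By (2),

$$k\sim s(\alpha)\,L(\sqrt n/m)\,r_n^2. \tag{5}$$

The standardized errors, and the event that none of them is large, are

$$Z_j=\sqrt{k_j}\Big(\frac{\psi_n(t_j)}{\psi(t_j)}-1\Big),\qquad G_n=\Big\{\max_{j\le m}|Z_j|\le\log n\Big\}.$$

Finally, let

$$\rho(u,v)=u^\alpha+v^\alpha-\tfrac12(u+v)^\alpha-\tfrac12|u-v|^\alpha,$$

which is the covariance of sub-fractional Brownian motion (Bojdecki et al [3]), and define

$$V_\alpha=\int_0^1\!\!\int_0^1(1+\log u)(1+\log v)\,\frac{\rho(u,v)}{(uv)^\alpha}\,du\,dv. \tag{6}$$

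### 2.2. Properties of $\hat\alpha$

**Theorem 2.1.** *Assume (1) and (3). Then $0<V_\alpha<\infty$, $\alpha_n\to\alpha$, and the following hold as $n\to\infty$.*

*(a) $\sqrt k(\hat\alpha-\alpha_n)\xrightarrow{d}\mathcal N(0,V_\alpha)$.*

*(b) Suppose $E\hat\alpha$ is finite for large $n$. Then $\sqrt k(\hat\alpha-E\hat\alpha)$ has a centered normal limit if and only if $\sqrt k\,E[\hat\alpha;G_n^c]\to0$, and the limit is then $\mathcal N(0,V_\alpha)$.*

*(c) If $E\hat\alpha^4=O(n^d)$ for some $d<\infty$, then*

$$\sqrt k(\hat\alpha-E\hat\alpha)\xrightarrow{d}\mathcal N(0,V_\alpha),\qquad Var(\hat\alpha)\sim\frac{V_\alpha}k,\qquad E\hat\alpha=\alpha_n+o(r_n^{-1}). \tag{7}$$

*(d) With no further assumption, (a) and (7) hold for the truncated estimator $\tilde\alpha=\max\{0,\min(\hat\alpha,2)\}$.*

Under (A1), or merely $L(x)\to C>0$, relation (5) reads $k\sim Cs(\alpha)r_n^2$. The limit laws centered at the mean then become (4), with

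$$\sigma^2=\frac{V_\alpha}{C\,s(\alpha)}.$$

The last two statements of (7) are the counterpart of Theorem 2.3 of [7] for $0<\alpha<2$ and arbitrary $L$. The deterministic part of the bias is exactly $\alpha_n-\alpha=\sum_jw_j\log\{\psi(t_j)/t_j^\alpha\}$.

Truncation at 2 is already recommended in [7]. The next result shows that no truncation is needed if, for example, $F$ has a bounded density.

**Proposition 2.2.** *Assume (1) and (3). If $F$ is Hölder continuous on $\mathbb R$ with some exponent $\gamma\in(0,1]$, then $E\hat\alpha^4=O(\sqrt n)$, so that (7) holds.*

## 3. Comparisons with the published statements

Nothing in this section is used to prove Theorem 2.1.

### 3.1. Centering at the mean

The condition in part (b) does not follow from the hypotheses of [7].

**Proposition 3.1.** *For each $\alpha\in(0,2)$ and $\delta\in(0,1/2)$ there is an absolutely continuous $F$ satisfying (1) and (A1) such that $E\hat\alpha$ is finite for all large $n$, but $E\hat\alpha\to-\infty$ as $n$ runs through the primes.*

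Since $\hat\alpha\to\alpha$ in probability, (4) fails for this $F$.

### 3.2. The variance

Let $K(r)=r^{-\alpha}\rho(1,r)=1-\sum_{l\ge1}\binom{\alpha}{2l}r^{2l-\alpha}$ for $0<r<1$. The constants in Theorem 2.3 of [7] can be written as

$$A_\alpha=\int_0^1(1+\log u)^2u^{1-\alpha}\,du,\qquad C_\alpha=1-\int_0^1K(r)\,dr.$$

Using symmetry in (6) and substituting $v=ru$ on $\{v<u\}$ gives

$$V_\alpha=2A_\alpha(1-C_\alpha)+\frac{2(1-\alpha)}{(2-\alpha)^2}\int_0^1K(r)\log r\,dr. \tag{8}$$

Only the first term appears in [7]. Since $K>0$ by (15) below, the second vanishes only at $\alpha=1$, where $V_1=2$. It is lost in equations (37)–(39) of [7]. There, for instance, $\sum_{j<i}\log j$ is replaced by $(i-1)\log(i-1)$, and the difference is not negligible after centering.

Theorem 2.3 of [7] also asserts that $Var(\hat\alpha)=O(1/n)$ for $\alpha\ge2$. That range lies outside (4) and is not pursued here, except to note that the assertion does not hold in general.

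**Proposition 3.2.** *If $P(X>x)=x^{-3}$ for $x\ge1$ and $\delta=1/10$, then $\liminf_n n^{7/10}Var(\hat\alpha)>0$.*

## 4. Conclusions

For $0<\alpha<2$, the asymptotic normality of $\hat\alpha-\alpha_n$ comes down to two facts: $(1-\cos x)^2\le2(1-\cos x)$, and $(1+|\log u|)u^{-a/2}$ is integrable on $(0,1)$ for $a<2$. No second order condition on the tail enters. Such conditions bear on the size of $\alpha_n-\alpha$, a deterministic question not studied here. Whether $E\hat\alpha$ can replace $\alpha_n$ is decided on an event whose probability decays faster than any power of $n$.

## 5. Proofs

Throughout, $n$ is sufficiently large, and $c$ is a positive constant which may depend on $F$ and $\delta$ and may change from line to line.

### 5.1. The limit theorem

Besides (2) and the Lindeberg theorem, two textbook facts are used. Fix $a\in(\alpha,2)$. By (2), $\psi$ is regularly varying at zero, so the uniform convergence theorem and Potter's bounds [2, Theorems 1.5.2 and 1.5.6] give a $t_0>0$ such that

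$$
\begin{aligned}
&\psi(ut)/\psi(t)\to u^\alpha&&\text{as }t\downarrow0,\text{ locally uniformly in }u>0,\\
&\tfrac12u^a\le\psi(ut)/\psi(t)\le2&&\text{for }0<u\le1,\ 0<t\le t_0.
\end{aligned}\tag{9}
$$

In particular $\psi(t)\ge ct^a$ on $(0,t_0]$. With $\eta=(2-a)/4>0$, this yields

$$\max_{j\le m}k_j^{-1/2}\le cn^{-\eta}. \tag{10}$$

The second fact is Bernstein's inequality [4, Chapter 2]. If $S$ is a sum of independent centered variables bounded in absolute value by $M$, and $Var(S)\le v$, then $P(|S|>x)\le2\exp\{-x^2/(2v+2Mx/3)\}$.

The weights attached to the standardized errors are $b_j=w_j\sqrt{k/k_j}$.

**Lemma 5.1.** *For $u\in(0,1]$ and $j=\lceil mu\rceil$,*

$$mb_j\to(1+\log u)u^{-\alpha/2},\qquad |mb_j|\le c(1+|\log u|)u^{-a/2}.$$

*Moreover, $\sum_j|b_j|\le c$, $\sum_j|w_j|\le c$ and $\alpha_n\to\alpha$.*

*Proof.* Any sum $\sum_{j\le m}x_j$ equals $\int_0^1mx_{\lceil mu\rceil}\,du$. Since $z_j\to\log u$ and $|z_j|\le|\log u|$, dominated convergence gives $\bar z\to-1$ and $S_{zz}/m\to2-1=1$. Hence $mw_j\to1+\log u$ and $|mw_j|\le c(1+|\log u|)$. By (9), $k_j/k\to u^\alpha$ and $u^a/2\le k_j/k\le2$. This proves the display, and integration bounds the two sums. By dominated convergence again,

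$$\alpha_n=\sum_jw_j\log(k_j/k)\to\alpha\int_0^1(1+\log u)\log u\,du=\alpha.\qquad\square$$

*Proof of Theorem 2.1.* Write $Z_j=\sum_{i=1}^n\xi_{ij}$, where $\xi_{ij}=\{1-\cos t_jX_i-\psi(t_j)\}/\sqrt{k_j}$. From $(1-\cos x)^2\le2(1-\cos x)$ and (10),

$$E\xi_{ij}=0,\qquad|\xi_{ij}|\le cn^{-\eta},\qquad Var(Z_j)\le2. \tag{11}$$

Let $\Lambda_n=\sum_jb_jZ_j$ and $R_n=\sqrt k(\hat\alpha-\alpha_n)-\Lambda_n$.

*The linear term.* The function $f(x)=1-\cos x$ satisfies

$$f(x)f(y)=f(x)+f(y)-\tfrac12f(x+y)-\tfrac12f(x-y). \tag{12}$$

For $u\ne v$, $j=\lceil mu\rceil$ and $l=\lceil mv\rceil$, it follows from (12) and (9) that

$$Cov(Z_j,Z_l)=\frac{\psi(t_j)+\psi(t_l)-\frac12\psi(t_j+t_l)-\frac12\psi(|t_j-t_l|)-\psi(t_j)\psi(t_l)}{\sqrt{\psi(t_j)\psi(t_l)}}\to\frac{\rho(u,v)}{(uv)^{\alpha/2}}.$$

These covariances are at most 2 in absolute value by (11). Lemma 5.1 and dominated convergence therefore give

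$$Var(\Lambda_n)=\int_0^1\!\!\int_0^1mb_j\;mb_l\;Cov(Z_j,Z_l)\,du\,dv\to V_\alpha<\infty.$$

Now $\Lambda_n$ is the sum of the $n$ independent centered variables $\sum_jb_j\xi_{ij}$, each bounded by $cn^{-\eta}$. The Lindeberg sums are thus eventually zero, and $\Lambda_n\xrightarrow{d}\mathcal N(0,V_\alpha)$.

*The remainder.* By (11) and Bernstein's inequality,

$$P(G_n^c)\le2m\exp(-\tfrac15\log^2n), \tag{13}$$

which decays faster than any power of $n$. On $G_n$, (10) gives $|Z_j|/\sqrt{k_j}\le1/2$ for all $j$, and

$$\sqrt k(\hat\alpha-\alpha_n)=\sum_jb_j\sqrt{k_j}\,\log\big(1+Z_j/\sqrt{k_j}\big).$$

Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,

$$|R_n|\le\sum_j|b_j|\frac{Z_j^2}{\sqrt{k_j}}\le cn^{-\eta}\log^2n\qquad\text{on }G_n. \tag{14}$$

Thus $R_n\to0$ in probability, which proves (a).

*Moments.* Everywhere, $|R_n-\sqrt k\,\hat\alpha|=|\sqrt k\,\alpha_n+\Lambda_n|\le cn$. If $E\hat\alpha$ is finite, (13) and (14) therefore yield

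$$\sqrt k(E\hat\alpha-\alpha_n)=ER_n=\sqrt k\,E[\hat\alpha;G_n^c]+o(1).$$

Shifting the sequence in (a) by constants gives a centered normal limit exactly when the constants tend to zero. This proves (b).

Under the hypothesis of (c), $\|R_n\|_4$ grows at most polynomially. By (13), (14) and the Cauchy–Schwarz inequality,

$$\|R_n\|_2\le cn^{-\eta}\log^2n+\|R_n\|_4\,P(G_n^c)^{1/4}=O(n^{-\eta}\log^2n).$$

All three statements of (7) follow, the last because $r_n/\sqrt k=n^{o(1)}$ by (5).

On $G_n$ we have $|\hat\alpha-\alpha_n|\le c\,k^{-1/2}\log n\to0$, while $\alpha_n\to\alpha\in(0,2)$. Hence $\tilde\alpha=\hat\alpha$ on $G_n$, and the argument above applies unchanged to the bounded estimator $\tilde\alpha$. This proves (d).

*Positivity.* By scaling, $\int_0^\infty f(ux)x^{-1-\alpha}dx=c_0|u|^\alpha$ with $0<c_0<\infty$. So (12) gives

$$c_0\,\rho(u,v)=\int_0^\infty f(ux)f(vx)\,x^{-1-\alpha}\,dx. \tag{15}$$

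The integral (6) converges absolutely, so Fubini's theorem gives $c_0V_\alpha=\int_0^\infty g(x)^2x^{-1-\alpha}dx$, where $g(x)=\int_0^1(1+\log u)u^{-\alpha}f(ux)\,du$. The function $g$ is entire, and its coefficient of $x^4$ is $-(4-\alpha)/\{24(5-\alpha)^2\}\ne0$. Hence $V_\alpha>0$. $\square$

### 5.2. The propositions

Write $y_j=\log\psi_n(t_j)$ and $\ell(x)=|\log(1-\cos x)|$. Since $(1-\cos tX_1)/n\le\psi_n(t)\le2$, and $1-\cos x$ is comparable to $\operatorname{dist}(x,2\pi\mathbb Z)^2$,

$$|y_j|\le\log n+\ell(t_jX_1),\qquad \ell(x)\le c+2\,|\log\operatorname{dist}(x,2\pi\mathbb Z)|. \tag{16}$$

*Proof of Proposition 2.2.* Let $0<h<1$ and $M=h^{-\gamma/2}$. As $n^{-1/2}\le t_j\le1$, the set of $x\in[-M,M]$ with $\operatorname{dist}(t_jx,2\pi\mathbb Z)\le h$ is covered by at most $2M$ intervals of length $2h\sqrt n$. Also $P(|X|>M)\le cM^{-\alpha/2}$ by (1). Hence

$$P\{\operatorname{dist}(t_jX,2\pi\mathbb Z)\le h\}\le cM^{-\alpha/2}+cM(h\sqrt n)^\gamma\le c\sqrt n\,h^{\alpha\gamma/4}.$$

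Integrating this tail bound gives $E\ell(t_jX)^4\le c\sqrt n$, uniformly in $j$. Now apply (16), Minkowski's inequality and $\sum_j|w_j|\le c$. $\square$

*Proof of Proposition 3.1.* For each prime $q$ put

$$m_q=\lfloor q^\delta\rfloor,\qquad x_q=2\pi\sqrt q/m_q,\qquad h_q=\exp(-e^{q^3}),\qquad I_q=[x_q,x_q+h_q].$$

Let $F$ be the mixture that gives weight $2^{-q}$ to the uniform law on $I_q$, and the remaining weight to the law on $[0,\infty)$ with survival function $(1+x)^{-\alpha}$. Since $x_q\le2\pi\sqrt q$, the uniform components add only $O(e^{-cx^2})$ to $H(x)$. Thus (1) and (A1) hold, with $\beta=1$.

We bound the mean of $\ell(t_jX)$ under each component, using (16).

1. Under the heavy-tailed component it is at most $cn^{1/8}$, by the preceding proof.

2. On $I_q$ with $q\le n$ it is at most $c(\log n+e^{q^3})$, because the average of $\ell$ over any interval of length $h\le1$ is at most $c(1+|\log h|)$.

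3. On $I_q$ with $q>n$ it is at most $c\log q$. To see this, let $\theta=t_jx_q/(2\pi)=j\sqrt q/(m_q\sqrt n)\le\sqrt q$, and let $l$ be a nearest integer. The prime $q$ divides none of $j,m_q,n$, so $j^2q\ne l^2m_q^2n$. Hence $|\theta-l|\ge\{m_q^2n(\theta+l)\}^{-1}\ge(3q^3)^{-1}$, whereas $h_q\le(6q^3)^{-1}$.

4. If $n$ is prime and $j<m$, then on $I_n$ it is at most $c\log n$, since there $t_jx/(2\pi)\in[j/m,\,j/m+h_n]$.

Bounds 1–3 show that $\hat\alpha$ is integrable. For prime $n$, bounds 1–4 give $E|y_j|\le ce^{(n-1)^3}$ for $j<m$. With probability at least $2^{-n^2}$ the whole sample lies in $I_n$, and then $y_m\le\log h_n=-e^{n^3}$, because $t_mx_n=2\pi$. Since always $y_m\le\log2$, and $w_m\sim1/m$,

$$E\hat\alpha\le ce^{(n-1)^3}-\frac{2^{-n^2}e^{n^3}}{2m}\to-\infty.\qquad\square$$

*Proof of Proposition 3.2.* Let $Q_i=n^{-1}\sum_{l\ne i}X_l^2\ge1/2$. Let $B_i$ be the event that $Q_i\le4$ and $X_l\le n^{1/3}$ for all $l\ne i$. It is independent of $X_i$, and $P(B_i)\to e^{-1}$ because $EX^2=3$. On $B_i$, uniformly in $j$,

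$$\sum_{l\ne i}(1-\cos t_jX_l)=\tfrac12j^2Q_i\{1+O(n^{-2/15})\}.$$

The properties of $w_j$ found in Lemma 5.1 do not involve $F$, and $n^{-2/15}=o(1/m)$. So, uniformly on $B_i$,

$$\hat\alpha=2+\sum_jw_j\log\Big(1+\frac{2(1-\cos t_jX_i)}{j^2Q_i}\Big)+o(1/m).$$

On $B_1\cap\{X_1\le2\}$, whose probability is bounded away from zero, the sum is $O(1/n)$ and $\hat\alpha\ge2-1/m$.

On $B_i\cap\{\sqrt n\le X_i\le2\sqrt n\}$, the term $j=1$ is at most $-c\,m^{-1}\log m$, since $w_1\sim-m^{-1}\log m$. The positive terms have $j>m/e$ and contribute $O(m^{-2})$, so $\hat\alpha\le2-2/m$. These $n$ events are disjoint and have total probability at least $cn^{-1/2}$.

Writing the variance as half the mean squared difference of two independent copies gives $Var(\hat\alpha)\ge cn^{-1/2}m^{-2}\ge cn^{-7/10}$. $\square$
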